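# A Short Proof of the Incidence Theorems for Anchored Hyperplanes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal P,\mathcal Q\subseteq\mathbb R^n$ be finite sets. Among the hyperplanes through $\mathcal P$, an *anchored median hyperplane* minimizes the sum, and an *anchored center hyperplane* the maximum, of positively weighted norm distances to the points of $\mathcal Q$. Let $k\le n$ be the largest number of affinely independent points in $\mathcal P$, and let $\mathcal Q$ have more than $n-k$ affinely independent points. Schöbel showed that some anchored median hyperplane contains $n-k$ affinely independent points of $\mathcal Q$, and that some anchored center hyperplane is at maximum weighted distance from $n-k+1$ such points.

We derive both results from one elementary perturbation argument. The same argument proves her theorem that, for a smooth norm, *all* optimal hyperplanes have these properties. The one exception is the median problem with $n=1$ and $k=0$, where that statement is false.

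## 1. Introduction

A hyperplane that best fits a finite set $\mathcal Q\subseteq\mathbb R^n$ can be found among finitely many candidates. If $\mathcal Q$ affinely spans $\mathbb R^n$ and distances come from a norm, some median hyperplane is spanned by points of $\mathcal Q$, and some center hyperplane is at maximum distance from $n+1$ affinely independent points of $\mathcal Q$. See [KM] and [HII⁺] for the Euclidean distance, [S1] and [MS2] for general norms, and [MS1] for smooth norms. Versions for gauges, which are not treated here, are given in [PC1] and [PC2].

Schöbel [S2] extended these incidence properties to hyperplanes that must contain a given set $\mathcal P$. Her proof, which builds on [S1] and [PC1], is the only one we know for the anchored theorems. It normalizes a coordinate of the normal vector and eliminates variables. It then constructs a cell decomposition for each objective and applies the vertex theorem for quasiconcave functions on the cells. Affine independence is obtained by a further iteration, and smooth norms are handled through the strict convexity of the dual norm.

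The proof below needs none of these steps. We scale the equation $a(x)=0$ of a hyperplane so that the sum, or the maximum, of its weighted residuals is $1$. If an optimal hyperplane has too few incidences, counting linear equations gives an affine function $e\ne0$ such that $a+e$ and $a-e$ are also optimal. This is impossible for the optimal $a$ with the longest coefficient vector. If $e$ is nonconstant, it also produces two hyperplanes supporting the unit ball at one point, which smoothness forbids. Only compactness and linear algebra are used. When $\mathcal P\cup\mathcal Q$ lies in no hyperplane, the argument gives more than is stated in [S2]: the points found in $\mathcal Q$ are affinely independent *jointly with* $k$ points of $\mathcal P$.

The individual devices are old. Two-sided perturbation is the textbook way to show that vertices in linear programming are basic solutions, and similar arguments are familiar from discrete $L_1$ and Chebyshev approximation [R]. Taking a farthest point is the standard way to find an extreme point. Fixing the direction in which distances are attained is an idea used in [S1]. For the Euclidean distance, close relatives of our reformulation are the homogeneous $L_1$ problem of [SW] and the reduction of the center problem to a convex hull in $\mathbb R^{n+1}$ in [HII⁺]. The contribution here is to combine these devices into one short proof for both objectives, all norms and any number of anchors.

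## 2. The Anchored Problems and a Reformulation

Let $\gamma$ be a norm on $\mathbb R^n$ with unit ball $B$, and put $d(H,q)=\min_{x\in H}\gamma(q-x)$. Let $\mathcal P,\mathcal Q\subseteq\mathbb R^n$ be finite, with weights $w_q>0$ for $q\in\mathcal Q$. (Zero weights are dealt with at the end of Section 5.) A hyperplane is *feasible* if it contains $\mathcal P$. Anchored median and center hyperplanes are the feasible hyperplanes minimizing, respectively,

$$f(H)=\sum_{q\in\mathcal Q}w_q\,d(H,q)\qquad\text{and}\qquad g(H)=\max_{q\in\mathcal Q}w_q\,d(H,q).$$

Write $\operatorname{rk}X$ for the largest number of affinely independent points in $X$. As in [S2], we assume throughout that

$$k:=\operatorname{rk}\mathcal P\le n\qquad\text{and}\qquad\operatorname{rk}\mathcal Q>n-k.$$

We use two facts from linear algebra. The affine functions on $\mathbb R^n$ form a space of dimension $n+1$, in which vanishing on $X$ amounts to $\operatorname{rk}X$ homogeneous linear equations. Also, every set $A$ satisfies

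$$\operatorname{rk}A\ge\operatorname{rk}(\mathcal P\cup A)-k.\tag{1}$$

If some hyperplane contains $\mathcal P\cup\mathcal Q$, the optimal value is $0$. Every point of $\mathcal Q$ then lies on every optimal hyperplane and attains the maximum weighted distance $0$, so Theorems 1–3 below are immediate. In the lemmas and proofs we may therefore assume:

$$\text{No hyperplane contains }\mathcal P\cup\mathcal Q.\tag{2}$$

For an affine function $a$, let $a'=a-a(0)$ be its linear part, and let $N(a)=\max_{u\in B}a'(u)$ be the dual norm of $a'$. A nonconstant $a$ defines the hyperplane $H_a=\{x:a(x)=0\}$, and

$$d(H_a,q)=|a(q)|/N(a).\tag{3}$$

This formula is well known [M], [PC1]. To verify it, note that $|a(q)|=|a'(q-x)|\le N(a)\gamma(q-x)$ for all $x\in H_a$. Equality holds for $x=q-a(q)u/N(a)$, where $u\in B$ satisfies $a'(u)=N(a)$.

Now put

$$\Phi(a)=\sum_{q\in\mathcal Q}w_q|a(q)|\quad\text{(median problem)},\qquad\Phi(a)=\max_{q\in\mathcal Q}w_q|a(q)|\quad\text{(center problem)}.$$

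By (3), the objective value of $H_a$ is $\Phi(a)/N(a)$. By (2), $\Phi$ is a norm on the space of affine functions vanishing on $\mathcal P$. Hence

$$K=\{a:\ a|_{\mathcal P}=0,\ \Phi(a)\le1\}$$

is compact. Let $\nu$ be the maximum of $N$ on $K$, and let $M\subseteq K$ be the compact set on which it is attained. Since $k\le n$, a feasible hyperplane exists, so $\nu>0$.

Each feasible hyperplane is $H_a$ for some $a\in K$ with $\Phi(a)=1$, and its value is $1/N(a)\ge1/\nu$. For $a\in M$, the value of $H_a$ is $\Phi(a)/\nu\le1/\nu$. Consequently, *the optimal hyperplanes are exactly the $H_a$ with $a\in M$, and $\Phi=1$ on $M$.*

Below, a statement about $a\pm e$ always refers to both signs.

**Lemma 1.** *In either problem the following hold.*

(i) *Let $a\in M$, and let $u\in B$ satisfy $a'(u)=\nu$. If $a\pm e\in K$, then $e'(u)=0$ and $a\pm e\in M$.*

(ii) *There is an $a^*\in M$ such that $a^*\pm e\in K$ only for $e=0$.*

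*Proof.* Part (i) follows from $\nu\pm e'(u)\le N(a\pm e)\le\nu$.

For (ii), choose $a^*\in M$ whose coefficient vector has the greatest Euclidean length $\|a^*\|$. If $a^*\pm e\in K$, then $a^*\pm e\in M$ by (i). Thus

$$2\|a^*\|^2+2\|e\|^2=\|a^*+e\|^2+\|a^*-e\|^2\le2\|a^*\|^2,$$

and $e=0$. □

## 3. Anchored Median Hyperplanes

**Lemma 2.** *In the median problem, let $a\in M$ and $A=\mathcal Q\cap H_a$. If $\operatorname{rk}(\mathcal P\cup A)<n$, then $a\pm e\in K$ for some $e\ne0$. For $n\ge2$, this $e$ can be chosen nonconstant.*

*Proof.* Choose a set $X\supseteq\mathcal P\cup A$ with $\operatorname{rk}X=n-1$, and let $\sigma_q$ be the sign of $a(q)$. The conditions

$$e|_X=0,\qquad\sum_{q\in\mathcal Q}w_q\sigma_q\,e(q)=0$$

amount to $n$ homogeneous equations in $n+1$ unknowns, so they have a solution $e\ne0$. If $n\ge2$, then $X\ne\emptyset$, and so $e$ is nonconstant.

Since $e$ vanishes on $A$, we can scale it so that $|e(q)|\le|a(q)|$ for all $q\in\mathcal Q$. Then $|a(q)\pm e(q)|=|a(q)|\pm\sigma_qe(q)$. Multiplying by $w_q$ and summing gives $\Phi(a\pm e)=\Phi(a)=1$. □

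**Theorem 1.** *For every norm, some anchored median hyperplane $H$ contains at least $n-k$ affinely independent points of $\mathcal Q$. Under (2), it can be chosen with $\operatorname{rk}(\mathcal P\cup(\mathcal Q\cap H))=n$.*

*Proof.* Take $H=H_{a^*}$ with $a^*$ as in Lemma 1(ii). By Lemma 2 the rank in question is at least $n$, and no subset of a hyperplane has larger rank. Now apply (1). □

## 4. Anchored Center Hyperplanes

Let $\mathcal Q_{\max}(H)=\{q\in\mathcal Q:w_q\,d(H,q)=g(H)\}$ be the set of points at maximum weighted distance from $H$.

**Lemma 3.** *In the center problem, let $a\in M$ and $A=\mathcal Q_{\max}(H_a)$. If $\operatorname{rk}(\mathcal P\cup A)\le n$, then $a\pm e\in K$ for some nonconstant $e$.*

*Proof.* The set $\mathcal P\cup A$ lies in some hyperplane $H_e$. By (3), $w_q|a(q)|$ equals $1$ on $A$ and is less than $1$ on $\mathcal Q\setminus A$. Since $e$ vanishes on $A$, we can scale it so that $w_q|e(q)|\le1-w_q|a(q)|$ for all $q\in\mathcal Q$. Then $\Phi(a\pm e)\le1$. □

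**Theorem 2.** *For every norm, some anchored center hyperplane $H$ is at maximum weighted distance from at least $n-k+1$ affinely independent points of $\mathcal Q$. Under (2), it can be chosen with $\operatorname{rk}(\mathcal P\cup\mathcal Q_{\max}(H))=n+1$.*

*Proof.* Take $H=H_{a^*}$ with $a^*$ as in Lemma 1(ii), and apply Lemma 3 and (1). □

## 5. Anchored Hyperplanes for Smooth Norms

Recall that $\gamma$ is *smooth* if $B$ has only one supporting hyperplane at each of its boundary points.

**Theorem 3.** *Let $\gamma$ be smooth. Then **every** anchored center hyperplane has the properties stated in Theorem 2. If $(n,k)\ne(1,0)$, then **every** anchored median hyperplane has the properties stated in Theorem 1.*

*Proof.* The median statement is trivial for $n=k=1$, so in the median problem let $n\ge2$. Suppose that $H_a$, with $a\in M$, is a counterexample. By (1) and Lemma 2 or 3, there is a nonconstant $e$ with $a\pm e\in K$.

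Choose $u\in B$ with $a'(u)=\nu$. By Lemma 1(i), both $a'$ and $a'+e'$ have maximum $\nu$ on $B$ and attain it at $u$. The hyperplanes $\{a'=\nu\}$ and $\{a'+e'=\nu\}$ therefore support $B$ at $u$, and by smoothness they coincide. So $e'$ vanishes on $\{a'=\nu\}$, which spans $\mathbb R^n$ linearly because $\nu\ne0$. Hence $e$ is constant, a contradiction. □

We add two remarks on the hypotheses.

- **The excluded case.** Theorem 3 of [S2] is stated without the exception $(n,k)=(1,0)$, but the exception is necessary. Take $\gamma=|\cdot|$ on $\mathbb R$, $\mathcal P=\emptyset$ and $\mathcal Q=\{0,1\}$ with unit weights. The norm is smooth, yet $\{1/2\}$ is a median hyperplane that misses $\mathcal Q$. The proof in [S2] uses that the free variables are determined by the normal vector. This fails for $k=0$, where the intercept is also free.

- **Zero weights.** Points of weight zero may be deleted at the outset, as suggested in [S2]. Suppose they are kept, and let $\mathcal Q_+$ be the set of points of positive weight. If no hyperplane contains $\mathcal P\cup\mathcal Q_+$, then $\operatorname{rk}\mathcal Q_+>n-k$ by (1), and all three theorems apply with $\mathcal Q_+$ in place of $\mathcal Q$.

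  Otherwise the optimal hyperplanes are those containing $\mathcal P\cup\mathcal Q_+$. Each has $\mathcal Q_{\max}(H)=\mathcal Q$, which gives both center statements. For Theorem 1, add points of $\mathcal Q$ to $\mathcal P\cup\mathcal Q_+$ until the rank is $n$ or no point is left, and take a hyperplane through the resulting set. The median part of Theorem 3 can fail here: if $k=0$ and all weights are zero, every hyperplane is optimal.

## 6. Conclusion

The rank equalities in Theorems 1 and 2 are what the enumeration method of [S2] requires. Independence within $\mathcal Q$ alone need not determine a hyperplane, since a point of $\mathcal Q$ in the affine hull of $\mathcal P$ lies on every feasible one. Under (2), the rank equalities show that it suffices to examine

- in the median problem, the hyperplanes spanned by $\mathcal P$ and $n-k$ points of $\mathcal Q$;
- in the center problem, the hyperplanes $H_a$ with $a|_{\mathcal P}=0$ and $w_qa(q)\in\{-1,1\}$ for all $q\in S$, where $S\subseteq\mathcal Q$ has $n-k+1$ points and $\operatorname{rk}(\mathcal P\cup S)=n+1$. Each choice of $S$ and of the signs determines $a$ uniquely.

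For fixed $n$, formula (3) evaluates a candidate with $O(|\mathcal Q|)$ arithmetic operations and one computation of the dual norm. This recovers the bounds of [S2].

**Corollary 1.** *Let $n$ be fixed, let the weights be positive, and assume (2). Suppose that $\mathcal P$ is given by $k$ affinely independent points and that the dual norm can be evaluated in constant time. Then $O(|\mathcal Q|^{n-k+1})$ operations suffice to find an anchored median hyperplane, and $O(|\mathcal Q|^{n-k+2})$ to find an anchored center hyperplane. For a smooth norm, all optimal hyperplanes are found within these bounds, except in the median problem with $(n,k)=(1,0)$.*

## References

[HII⁺] M.E. Houle, H. Imai, K. Imai, J.-M. Robert, and P. Yamamoto. Orthogonal weighted linear $L_1$ and $L_\infty$ approximation and applications. *Discrete Applied Mathematics*, 43:217–232, 1993.

[KM] N.M. Korneenko and H. Martini. Hyperplane approximation and related topics. In J. Pach, editor, *New Trends in Discrete and Computational Geometry*, pages 135–162. Springer-Verlag, 1993.

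[M] O.L. Mangasarian. Arbitrary-norm separating plane. *Operations Research Letters*, 24:15–23, 1999.

[MS1] H. Martini and A. Schöbel. A characterization of smooth norms. *Geometriae Dedicata*, 77:173–183, 1999.

[MS2] H. Martini and A. Schöbel. Median and center hyperplanes in Minkowski spaces—a unified approach. *Discrete Mathematics*, 241:407–426, 2001.

[PC1] F. Plastria and E. Carrizosa. Gauge distances and median hyperplanes. *Journal of Optimization Theory and Applications*, 110:173–182, 2001.

[PC2] F. Plastria and E. Carrizosa. Minmax-distance approximation and separation problems: geometrical properties. *Mathematical Programming*, 132:153–177, 2012.

[R] J. Rice. *The Approximation of Functions*, Volume 1: *The Linear Theory*. Addison-Wesley, Reading, MA, 1964.

[S1] A. Schöbel. *Locating Lines and Hyperplanes—Theory and Algorithms*. Kluwer, Dordrecht, 1999.

[S2] A. Schöbel. Anchored hyperplane location problems. *Discrete & Computational Geometry*, 29:229–238, 2003.

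[SW] H. Späth and G.A. Watson. On orthogonal linear $\ell_1$ approximation. *Numerische Mathematik*, 51:531–543, 1987.
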